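# How Short Is the Proof of TRUST? Three Inequalities and a Missing Tail

Claude

*Autonomous unpublished manuscript*

## Abstract

How much analysis does it take to certify a policy learned from one sample per arm? Zhang, Zhai and Zanette (2024) give three guarantees for their algorithm TRUST. We derive all three from one chain of three inequalities. For the Monte Carlo thresholds that TRUST computes, the guarantees hold with the published constants and probabilities.

The choice of thresholds matters. The original statement uses an idealized one-sided quantile, and its proof applies an upper bound on the noise where a lower bound is needed. A three-armed example shows that, for that quantile, the first two guarantees can fail at the stated confidence. They always hold with $1-2\delta$ in place of $1-\delta$, and the third holds as stated.

## 1 Introduction

When an offline dataset has very few samples per arm, no single arm can be evaluated reliably, but a mixture of arms often can. The TRUST algorithm of Zhang, Zhai and Zanette (2024), henceforth ZZZ, exploits this. It searches over nested regions of stochastic policies and charges each region a threshold that bounds its noise.

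Their main theorem (Theorem 5.1) gives an improvement over a reference policy, a bound against every comparator, and a computable certificate. The proof first rewrites the algorithm as an optimization over a continuum of radii, using a lemma proved in an appendix. It then decomposes the error.

Our proof rests on two observations.

- **Feasibility is enough.** After its radius is rounded up, every comparator is a feasible point of the program that TRUST solves. The rewriting lemma is therefore unnecessary.
- **The noise is symmetric.** The selected policy must not be overestimated, and the comparator must not be underestimated. The second requirement is the first one applied to the negated noise.

The second observation also repairs the original argument. That argument reaches $\widehat\Delta^\top r\ge\Delta^\top r+\Delta^\top\eta-\mathcal G(\lceil\varepsilon\rceil)$ and then substitutes $\Delta^\top\eta\le\mathcal G(\lceil\varepsilon\rceil)$, which points the wrong way. The trust regions are not symmetric in general, so the needed lower bound does not follow.

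The table shows the probability with which we prove each claim.

| Thresholds | Claims 1 and 2 | Claim 3 |
|---|---|---|
| *Stated by ZZZ* | $1-\delta$ | $1-2\delta$ |
| Computed by their Algorithm 1 | $1-\delta$ | $1-3\delta/2$ |
| One-sided quantile of their Definition 4.2 | $1-2\delta$ | $1-2\delta$ |

We fall short of the printed statement in one entry: Claims 1 and 2 for the idealized quantile. Proposition 6.1 shows that the printed statement is false there. That counterexample plays no part in the proof of the theorem.

## 2 Additional related work

The chain of inequalities we use is classical. It underlies oracle inequalities for penalized model selection (Bartlett, Boucheron and Lugosi, 2002) and the analysis of pessimism (Jin, Yang and Wang, 2021; Li, Ma and Srebro, 2022). It is also the core of the argument of ZZZ, the only earlier proof of this theorem that we know. Pessimism relative to a baseline appears in Petrik, Chow and Ghavamzadeh (2016).

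Aouali et al. (2024) stress that one-sided bounds do not by themselves control suboptimality. The closest Gaussian result is Proposition 3 of Chernozhukov, Lee, Rosen and Sun (2025), which budgets separately for the selected policy and the comparator, as we do.

Our calibration lemma combines the rank argument familiar from conformal prediction (Vovk, Gammerman and Shafer, 2005) with the $1/e$ bound for distributions with increasing failure rate (Barlow and Proschan, 1965). The new content here is the direct proof for TRUST, the observation that its simulation already pays for both tails, and the counterexample.

## 3 Data-Starved Multi-Armed Bandits

**Notation.** We write $\Phi$ and $\varphi$ for the standard normal distribution function and density. The coordinatewise positive part of $x$ is $x_+$.

There are $d$ arms with mean reward vector $r$. Arm $i$ has $N_i\ge1$ samples with Gaussian noise of variance $\sigma_i^2$, and we condition on the counts. The empirical means are $\widehat r=r+\eta$, with independent coordinates $\eta_i\sim\mathcal N(0,\sigma_i^2/N_i)$. A stochastic policy is a probability vector $\pi$, and its value is $V^\pi=\pi^\top r$.

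## 4 The TRUST algorithm

### 4.1 Decision variables

Let $S=\sum_jN_j/\sigma_j^2$. The reference policy is $\widehat\mu_i=N_i/(S\sigma_i^2)$, so $\widehat\mu^\top\eta\sim\mathcal N(0,1/S)$. We write policies as $\widehat\mu+\Delta$. The trust region of radius $\varepsilon$ is

$$
\mathsf C(\varepsilon)=\Big\{\Delta:\ \widehat\mu+\Delta\text{ is a probability vector},\ \ \sum_i\Delta_i^2\sigma_i^2/N_i\le\varepsilon^2\Big\}.
$$

These sets increase with $\varepsilon$. They cover all policies at $\varepsilon_0=\max_i(\sigma_i^2/N_i-1/S)^{1/2}$.

### 4.2 Trust region optimization

Fix $\alpha>1$ and a finite grid $E=\{\varepsilon_0,\varepsilon_0/\alpha,\dots,\varepsilon_0/\alpha^{|E|-1}\}$. For $\varepsilon\le\varepsilon_0$, let $\lceil\varepsilon\rceil$ be the least element of $E$ that is at least $\varepsilon$. Given thresholds $\mathcal G:E\to\mathbb R$, TRUST solves

$$
(\widehat\varepsilon,\widehat\Delta)\in\operatorname*{argmax}_{\varepsilon\in E,\ \Delta\in\mathsf C(\varepsilon)}\big[\Delta^\top\widehat r-\mathcal G(\varepsilon)\big]\tag{1}
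$$

and returns $\pi_{\rm TRUST}=\widehat\mu+\widehat\Delta$.

**Definition 4.1 (Miss probability).** Let $Z_\varepsilon(\eta)=\max_{\Delta\in\mathsf C(\varepsilon)}\Delta^\top\eta$. For thresholds that are deterministic, or random and independent of $\eta$, the *miss probability* is

$$
p=\mathbb P\big(Z_\varepsilon(\eta)>\mathcal G(\varepsilon)\text{ for some }\varepsilon\in E\big).
$$

ZZZ describe the thresholds in two ways.

**Idealized thresholds.** Their Definition 4.2 takes the "smallest" $\mathcal G$ with $p\le\delta$. We read this as *minimal*: no value can be lowered while keeping $p\le\delta$. A least vector generally does not exist. It would have to consist of the marginal $(1-\delta)$-quantiles, and these are jointly valid only if the events $\{Z_\varepsilon\le\mathcal G(\varepsilon)\}$ all coincide almost surely.

**Computed thresholds.** Their Algorithm 1, through their Appendix B, simulates $M$ independent copies of $Z_\varepsilon(\eta)$ and takes the $M_0$-th largest as $\mathcal G(\varepsilon)$. Here $M_0\ge1$ is the largest integer with

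$$
\mathbb P\big(\mathrm{Bin}(M,\beta)<M_0\big)\le\beta,\qquad\beta=\frac{\delta}{2|E|}.\tag{2}
$$

We assume $\beta<1/e$, which is automatic if $\delta\le1/2$ or $|E|\ge2$.

**Lemma 4.2.** *The computed thresholds have $p\le\delta/2$.*

The short proof is in Appendix A.

## 5 Theoretical guarantees

### 5.1 Problem-dependent analysis

A *comparator* is a policy $\pi=\widehat\mu+\Delta$ together with a radius $\varepsilon\le\varepsilon_0$ such that $\Delta\in\mathsf C(\varepsilon)$.

**Theorem 5.1 (Main theorem).** *Let $\delta\in(0,1)$, and run TRUST with thresholds of miss probability $p$.*

1. *With probability at least $1-2p$,*
$$
V^{\pi_{\rm TRUST}}-V^{\widehat\mu}\ \ge\ \sup_{\varepsilon\le\varepsilon_0,\ \Delta\in\mathsf C(\varepsilon)}\big[\Delta^\top r-2\mathcal G(\lceil\varepsilon\rceil)\big].
$$
2. *With probability at least $1-2p$, every comparator satisfies*
$$
V^\pi-V^{\pi_{\rm TRUST}}\le2\mathcal G(\lceil\varepsilon\rceil).
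$$
3. *With probability at least $1-p-\delta$,*
$$
V^{\pi_{\rm TRUST}}\ \ge\ \pi_{\rm TRUST}^\top\widehat r-\mathcal G(\lceil\widehat\varepsilon\rceil)-\sqrt{2\log(1/\delta)/S}.
$$

Taking $p\le\delta/2$ and $p\le\delta$ gives the last two rows of the table in Section 1.

The published probabilities also hold for the thresholds $\mathbb EZ_\varepsilon+\varepsilon\sqrt{2\log(2|E|/\delta)}$, which appear in Appendix C of ZZZ. Indeed, the Gaussian concentration bound $\mathbb P(Z_\varepsilon>\mathbb EZ_\varepsilon+s)\le e^{-s^2/(2\varepsilon^2)}$ gives $p\le\delta/2$ for them.

### 5.2 Proof of Theorem 5.1

Let $\mathcal E_\pm$ be the event that $Z_\varepsilon(\pm\eta)\le\mathcal G(\varepsilon)$ for all $\varepsilon\in E$. The pairs $(\mathcal G,\eta)$ and $(\mathcal G,-\eta)$ have the same law, so each event has probability $1-p$.

For any comparator, $(\lceil\varepsilon\rceil,\Delta)$ is feasible in (1). Hence, on $\mathcal E_+\cap\mathcal E_-$,

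$$
\widehat\Delta^\top r\ \overset{\mathcal E_+}{\ge}\ \widehat\Delta^\top\widehat r-\mathcal G(\widehat\varepsilon)\ \overset{(1)}{\ge}\ \Delta^\top\widehat r-\mathcal G(\lceil\varepsilon\rceil)\ \overset{\mathcal E_-}{\ge}\ \Delta^\top r-2\mathcal G(\lceil\varepsilon\rceil).\tag{3}
$$

Since $\widehat\Delta^\top r=V^{\pi_{\rm TRUST}}-V^{\widehat\mu}$ and $\Delta^\top r=V^\pi-V^{\widehat\mu}$, this proves Claims 1 and 2.

By the Gaussian tail bound, $\widehat\mu^\top r\ge\widehat\mu^\top\widehat r-\sqrt{2\log(1/\delta)/S}$ with probability at least $1-\delta$. Adding the first inequality of (3), which needs only $\mathcal E_+$, proves Claim 3, because $\lceil\widehat\varepsilon\rceil=\widehat\varepsilon$. ∎

## 6 A three-armed counterexample

Could a better argument give probability $1-\delta$ in Claims 1 and 2 for the idealized thresholds? It could not.

**Proposition 6.1.** *There exist a three-armed instance with one sample per arm, a grid with $|E|=4$, a level $\delta<1/2$, and minimal thresholds with $p=\delta$, such that the inequalities in Claims 1 and 2 hold with probability less than $1-\delta$.*

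The instance has a good arm, a very noisy bad arm, and an almost noiseless neutral arm. TRUST can fail in two ways. It may overestimate a mixture containing the bad arm and choose too large a radius. It may also underestimate the good arm and choose too small a radius. The one-sided quantile does not budget for the second failure. The proof is in Appendix B.

The violation is small, and it occurs at $\delta$ close to $1/2$. We do not know whether it can occur for small $\delta$.

## 7 Conclusion

The guarantees of TRUST follow from the feasibility of the comparator and the symmetry of the noise. Both tails must be controlled, and the thresholds that the algorithm computes already control them. To make the printed theorem correct, it suffices to define the idealized quantile at level $\delta/2$.

## Appendix A. Monte Carlo computation

*Proof of Lemma 4.2.* The variable $Z_\varepsilon(\eta)$ and its $M$ simulated copies are exchangeable. It therefore exceeds the $M_0$-th largest copy with probability at most $M_0/(M+1)$. By a union bound over $E$, it suffices to show that $M_0/(M+1)\le\beta$.

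Let $U$ be the $M_0$-th smallest of $M$ independent uniform variables on $[0,1]$. Then $\mathbb EU=M_0/(M+1)$, and (2) says that $\mathbb P(U>\beta)\le\beta<1/e$.

The density of $U$ is proportional to $u^{M_0-1}(1-u)^{M-M_0}$ and is thus log-concave. Hence the increasing function $\Lambda(u)=-\log\mathbb P(U>u)$ is convex. Since $\Lambda(U)$ is standard exponential, Jensen's inequality gives $\Lambda(\mathbb EU)\le1<\Lambda(\beta)$. So $\mathbb EU<\beta$. ∎

## Appendix B. Proof of Proposition 6.1

Claims 1 and 2 describe the same event, so we consider Claim 1. All limits below are as $\alpha\to\infty$.

**The instance.** Set $\rho=1/\sqrt{50}$, $\xi=10^{-4}$ and $\theta=(1.4+\xi,\,-0.2-\xi)$. Take $N_i=1$ and

$$
(\sigma_1,\sigma_2,\sigma_3)=(\rho,\alpha,\alpha^{-3}),\qquad r=(\theta_1\sigma_1,\theta_2\sigma_2,0).
$$

The grid is $\varepsilon_k=\varepsilon_0\alpha^{-k}$ for $k=0,1,2,3$. Note that $\varepsilon_k\sim\alpha^{1-k}$ and $\widehat\mu_1,\widehat\mu_2=O(\alpha^{-6})$. Let $x=(\eta_1/\sigma_1,\eta_2/\sigma_2)$, a standard Gaussian vector in the plane, and let $y=\theta+x$.

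Rescale $\mathsf C(\varepsilon_k)$ by $u_i=\sigma_i\Delta_i/\varepsilon_k$. Then $|u_3|\le\sigma_3/\varepsilon_k\to0$, and the constraints become

$$
\|u\|_2\le1,\qquad u_1,u_2\ge-o(1),\qquad\varepsilon_k(u_1/\rho+u_2/\alpha)\le\widehat\mu_3\to1.
$$

Let $Q$ be the part of the closed unit disc in the nonnegative quadrant. The rescaled regions converge in Hausdorff distance to

$$
K_0=\{0\}\times[0,1],\qquad K_1=Q\cap\{u_1\le\rho\},\qquad K_2=K_3=Q.
$$

The upper right corner of $K_1$ is $(\rho,7\rho)$. Writing $h_k(z)=\max_{u\in K_k}u^\top z$, we have $h_0\le h_1$ and $h_2(z)=h_3(z)=\|z_+\|_2$. Moreover,

$$
Z_{\varepsilon_k}(\eta)/\varepsilon_k\to h_k(x),\qquad\max_{\Delta\in\mathsf C(\varepsilon_k)}\Delta^\top\widehat r/\varepsilon_k\to h_k(y).
$$

**The thresholds.** Let $b=3.5\rho\approx0.4950$ and $(g_0,g_1,g_2,g_3)=(b,b,0.7,0.7)$. Define

$$
\mathcal U=\{\eta:Z_{\varepsilon_k}(\eta)\le g_k\varepsilon_k\text{ for all }k\},\qquad\delta=\mathbb P(\eta\notin\mathcal U),\qquad\mathcal G(\varepsilon_k)=\sup_{\mathcal U}Z_{\varepsilon_k}.
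$$

The thresholds $\mathcal G$ define the same set $\mathcal U$, so $p=\delta$. They are minimal: $\mathcal U$ is convex with nonempty interior, so lowering any threshold removes a subset of positive probability.

Each level set $\{h_k=g_k\}$ is null. Hence $1-\delta\to\mathbb P(x\in A)$, where

$$
A=\{x:h_1(x)\le b,\ \|x_+\|_2\le0.7\}.
$$

The point $(0,b)\in A$ attains $h_0=h_1=b$, and $(0.7,0)\in A$ attains $h_2=h_3=0.7$. Shrinking either point by a fixed factor less than $1$ gives a point of $\mathcal U$ (with $\eta_3=0$) for large $\alpha$. It follows that $\mathcal G(\varepsilon_k)/\varepsilon_k\to g_k$.

**Coverage exceeds $0.514$.** The set $A$ is convex and closed under decreasing either coordinate. It contains $(0,b)$, $(0.56,0.42)$ and $(0.7,0)$. It therefore contains everything below the broken line through these points, extended horizontally to the left.

Above each of the two sloping intervals, concavity of $\Phi$ on $[0,\infty)$ bounds the probability of a vertical section from below by a decreasing linear function. The density $\varphi$ also decreases there. So the weighted mean of this linear function is at least the average of its endpoint values. This gives

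$$
\mathbb P(x\in A)\ge\frac{\Phi(b)}2+\Big(\Phi(0.56)-\frac12\Big)\frac{\Phi(b)+\Phi(0.42)}2+\big(\Phi(0.7)-\Phi(0.56)\big)\frac{\Phi(0.42)+\frac12}2.
$$

To four places, $\Phi(0.42)=0.6628$, $\Phi(b)=0.6897$, $\Phi(0.56)=0.7123$ and $\Phi(0.7)=0.7580$. The three terms exceed $0.3448$, $0.1435$ and $0.0265$. Thus $\lim(1-\delta)>0.514$.

**Where Claim 1 fails.** Taking the radius $\varepsilon_2$ in Claim 1 requires an improvement of at least

$$
\varepsilon_2\big(h_2(\theta)-1.4+o(1)\big)=\varepsilon_2\big(\xi+o(1)\big).
$$

The best score in (1) at radius $\varepsilon_k$ is $\varepsilon_k(h_k(y)-g_k+o(1))$, and $\varepsilon_{k+1}/\varepsilon_k\to0$. So for almost every $y$, TRUST eventually selects the first $k$ with $h_k(y)>g_k$, or $k=3$ if there is none. Claim 1 therefore eventually fails in each of the following cases.

- **$y_2>0$ and $h_1(y)>b$.** Then $k\in\{0,1\}$. Every maximizer of $u^\top y$ over $K_k$ has $u_1\le\rho$ and $u_2\ge7\rho$, so $u^\top\theta\le-6\rho\xi$. Rescaled solutions of (1) accumulate only at such maximizers, so the improvement is eventually negative.
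- **$h_1(y)<b$ and $\|y_+\|_2<0.7$.** Then $k=3$, and the improvement is $O(\varepsilon_3)=o(\varepsilon_2)$.

Consider the remaining points, up to a null set. If $y_2\le0$, then $y_1\ge0.7$. If $y_2>0$, then $h_1(y)<b$ and $\|y_+\|_2\ge0.7$. The first of these gives $y_2<b$ and $y_1+7y_2<3.5$, and the second then forces $y_1>0$.

The quadrilateral with vertices $(0,0)$, $(0,0.5)$, $(0.56,0.42)$, $(0.7,0)$ lies in the disc of radius $0.7$, so its interior is excluded. The remaining points thus lie in $R\cup D$, where

$$
R=\{y:y_1\ge0.7,\ y_2\le(3.5-y_1)_+/7\}
$$

and $D$ is the triangle with vertices $(0.56,0.42)$, $(0.7,0.4)$, $(0.7,0)$.

**Success has probability below $0.513$.** Replacing $\xi$ by $0$ shifts $y$ by a vector of length $\sqrt2\,\xi$, which changes any probability by less than $10^{-4}$. With $\xi=0$, the event $y\in R$ reads

$$
x_1\ge-0.7,\qquad x_2\le0.2+(2.1-x_1)_+/7.
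$$

The conditional mean of the last expression, given $x_1\ge-0.7$, is

$$
0.2+\frac{2.1\big(\Phi(2.1)-\Phi(-0.7)\big)-\varphi(0.7)+\varphi(2.1)}{7\,\Phi(0.7)}<0.443.
$$

Here we used $\Phi(2.1)=0.9821$, $\varphi(0.7)=0.3123$ and $\varphi(2.1)=0.0440$, again to four places. Jensen's inequality now gives

$$
\mathbb P(y\in R)\le\Phi(0.7)\,\Phi(0.443)<0.509.
$$

The triangle $D$ has area $0.028$. On it, the density of $y$ is at most $\varphi(0.7)\varphi(0.2)<0.123$. Hence $\mathbb P(y\in D)<0.0035$.

By the reverse Fatou lemma,

$$
\limsup\ \mathbb P(\text{Claim 1 holds})\le0.509+0.0035+0.0001<0.513<0.514<\lim(1-\delta).
$$

Every sufficiently large $\alpha$ gives the required instance. ∎
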